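\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title{Recognizing Stochastic Games among Linear Complementarity Problems is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaus showed that two-player stochastic games are the generalized linear complementarity problems whose matrix is a hidden K-matrix up to a signature. The signature records which player owns which state. We ask whether it can be recovered from the matrix. While hidden K-matrices are recognized by linear programming, we prove that recognizing the matrices of games is NP-complete, even among square P-matrices. It is in fact NP-hard to distinguish a game from a P-matrix problem whose unique-sink orientation has a directed cycle in every reorientation. The proof rests on a combinatorial characterization: a P-matrix is a limit of hidden K-matrices if and only if no repetition of its constraints, with any right-hand side, induces a directed cycle. We also confirm the suspected existence of P-matrix orientations that arise from no game. They first occur in dimension three for grids and in dimension four for cubes. Finally, a game of unknown ownership can nevertheless be converted in polynomial time into an ordinary game with twice as many states.
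\end{abstract}

\section{Introduction}

\emph{Stochastic games} are a basic model for decision making against an adversary. They go back to Shapley \cite{Sha}, who proved in 1953 that discounted games have a value. Half a century later, it was observed that the games with perfect information can be written as \emph{generalized linear complementarity problems} (GLCPs) with \emph{P-matrices}, and the binary games as ordinary \emph{linear complementarity problems} (LCPs) \cite{GR,SV,JS,HI}. Algorithms for games have recently improved a great deal. See \cite{OAI} for a quasipolynomial method for stochastic games, and \cite{Com} for an account of the polynomial methods for deterministic games and for contractions in the maximum norm. We know of no comparable method for the general P-LCP. It is thus worth knowing which P-LCPs are games.

Klaus \cite{Kla} gave an exact description. A P-GLCP represents a game if and only if its matrix becomes a \emph{hidden K-matrix} when some blocks of rows and the corresponding columns are negated. In the model of \emph{unique-sink orientations} (USOs), a game is a linear program over a grid in which all edges of some directions have been reversed. In both descriptions, the negated indices are the states of the minimizing player. They are not part of the complementarity problem. This leads to a question that seems not to have been asked: \emph{can one tell from the complementarity problem who owns the states, or whether any ownership fits at all?} If the ownership is given, then it can be checked by linear programming \cite{Rus,Kla}. If the K-matrix is not hidden, as in the formulation of Svensson and Vorobyov \cite{SV}, then an ownership can be read off the signs of the entries. In this paper, we prove that the general problem is NP-complete. The hardness is already present in the combinatorics. It is NP-hard to distinguish games from P-LCPs on which simple principal pivoting can cycle whichever directions are reversed.

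In particular, there are P-USOs that do not arise from games. This was left open in \cite[Section 10]{Kla}, where it is noted that the $3$-cube carries no example. A separation was known for matrices, since the matrices of games are hidden row diagonally dominant \cite{Rus,Kla}, and Morris and Namiki \cite{MN} showed that such matrices form a proper, efficiently recognizable subclass of the P-matrices. That does not separate the orientations, because many matrices induce the same USO. The closest hardness result is Coxson's theorem \cite{Cox} that recognizing P-matrices is coNP-complete. It builds on a reduction of Poljak and Rohn \cite{PR} from \textsc{Max-Cut}, which is our starting problem as well. All matrices that we construct are P-matrices, however, so the difficulty here has a different source.

Section \ref{sec:prelim} fixes the notation and states the results of \cite{Kla} that we use. Hidden K-matrices induce acyclic USOs, and Section \ref{sec:char} proves a converse. If a P-matrix is not a limit of hidden K-matrices, then a directed cycle appears as soon as constraints may be repeated with different right-hand sides. In Section \ref{sec:cut}, we construct a block matrix whose ownerships are exactly the large cuts of a given graph. Section \ref{sec:square} passes to square matrices. Blocks are split into binary choices as in \cite{Kla} and \cite{BFG}, but each new state brings a sign of its own, and an additional argument is needed to control these signs. The main result follows in Section \ref{sec:main}.

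The last two sections complement the hardness result. In Section \ref{sec:small}, we determine the smallest dimensions in which P-USOs and games differ. In Section \ref{sec:double}, we observe that the ownership is not needed for solving a game.

\section{Preliminaries} \label{sec:prelim}

A \emph{block matrix} $A$ of \emph{type} $a \in \mathbb{N}^n$ has $n$ columns, and its rows are grouped into $n$ blocks of sizes $a_1, \ldots, a_n$. A \emph{vertex} $B$ selects one row from each block, and $A_B$ is the $n \times n$ \emph{representative submatrix} formed by these rows. The remaining rows form $A_{\overline{B}}$. A block matrix is a \emph{P-matrix} if all principal minors of its representative submatrices are positive. It is a \emph{Z-matrix} if their off-diagonal entries are nonpositive. As in \cite{Kla}, the matrix $[M|X]$ arises from $M$ by appending row $j$ of $X$ to block $j$, for each $j \in [n]$. The unit vectors are denoted by $e_j$.

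For $\sigma \in \{-1,+1\}^n$, let $\sigma A$ be the matrix $A$ with block $j$ multiplied by $\sigma_j$, for each $j$. The same conventions apply to block vectors.

\subsubsection*{Generalized linear complementarity problem}

The GLCP$(M,q)$ asks for $z \in \mathbb{R}^n$ such that the smallest entry in each block of $[Mz+q|z]$ is zero. For square $M$, this is the LCP$(M,q)$. It is convenient to treat all rows alike. For a block matrix $A$ and a block vector $c$, we consider the problem
\begin{equation} \label{eq:hom}
 \min_{i \in [a_j]} (Av+c)^j_i = 0 \qquad \text{for all } j \in [n].
\end{equation}
The matrix $A$ is \emph{coherent} if the determinants of its representative submatrices are nonzero and have the same sign. The representative submatrices of $[M|I]$ have the principal minors of those of $M$ as their determinants. Hence $M$ is a P-matrix if and only if $[M|I]$ is coherent. Conversely, let $A$ be coherent and let $C$ select the last row of each block. The substitution $z=A_Cv+c_C$ turns \eqref{eq:hom} into the P-GLCP$(M,q)$ with
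\begin{equation} \label{eq:normal}
 M:=A_{\overline{C}}A_C^{-1} \quad \text{and} \quad q:=c_{\overline{C}}-Mc_C.
\end{equation}
The orientations, the existence of potentials, and the ownerships defined below are not affected by invertible affine substitutions. We therefore pass freely between the two forms.

\subsubsection*{Grids and unique-sink orientations}

Two vertices are \emph{adjacent in direction $j$} if they differ in block $j$ only. The resulting graph is a \emph{grid} of dimension $n$, and it is the \emph{$n$-cube} if all blocks have size two. A \emph{subgrid} is obtained by deleting rows, keeping at least one in each block.

Let $A$ be coherent. We regard the entries of $Av+c$ as affine functions of $v$. The \emph{point} $v^B$ of a vertex $B$ is the common zero of the functions selected by $B$. The pair $(A,c)$ is \emph{nondegenerate} if, for every $B$, none of the other functions vanishes at $v^B$. In this case, an edge is directed from $B$ to $C$ if the \emph{entering function}, the one selected by $C$ but not by $B$, is negative at $v^B$. If its value is $-\lambda$ and the edge has direction $j$, then
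\begin{equation} \label{eq:edge}
 v^C = v^B + \lambda A_C^{-1}e_j.
\end{equation}
This orientation $\phi(A,c)$ is a \emph{USO}, which means that every subgrid has exactly one sink \cite{SW,GMR}. Orientations obtained in this way are \emph{P-USOs}.

The \emph{reorientation} $\phi^\sigma$ of $\phi=\phi(A,c)$ reverses the edges in all directions $j$ with $\sigma_j=-1$. Clearly $\phi^\sigma=\phi(\sigma A, \sigma c)$. The case $\sigma=-\mathbf{1}$ shows that every subgrid also has exactly one source.

\subsubsection*{Hidden K-matrices and stochastic games}

A block matrix $M$ is a \emph{hidden K-matrix} if there is a square matrix $X$, called a \emph{witness}, such that $[MX|X]$ is a Z-matrix with positive row sums. Hidden K-matrices are P-matrices \cite[Section 3]{Kla}. We mostly work with a dual description.

\begin{defn}
 A \emph{potential} of a coherent matrix $A$ is a vector $p$ with $A_B^{-T}p > \mathbf{0}$ for every vertex $B$. A \emph{weak potential} is a vector $p \neq \mathbf{0}$ with $A_B^{-T}p \geq \mathbf{0}$ for every vertex $B$.
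\end{defn}

\begin{thm}[{\cite[Section 3]{Kla}}; for square matrices \cite{PC,ML}] \label{thm:dual}
 A block P-matrix $M$ is a hidden K-matrix if and only if $[M|I]$ has a potential.
\end{thm}

If $p$ is a potential of $A$, then $p^Tv^B$ increases along every directed edge by \eqref{eq:edge}. Hence every $\phi(A,c)$ is acyclic.

A \emph{two-player stochastic game} has states $j \in [n]$ and a discount factor $\gamma \in [0,1)$. Action $i$ in state $j$ has a reward $r^j_i$ and a row vector $P^j_i$ of transition probabilities. Let $\sigma_j=+1$ for the states of the \textsc{max} player and $\sigma_j=-1$ for those of the \textsc{min} player. The \emph{values} of the game form the unique solution \cite{Sha} to
\begin{equation} \label{eq:bellman}
 \min_i \, \sigma_j \left( v_j - \gamma P^j_i v - r^j_i \right) = 0 \qquad \text{for all } j \in [n].
\end{equation}
This is an instance of \eqref{eq:hom}, and \eqref{eq:normal} yields the P-GLCP and the USO of the game.

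\begin{defn}
 An \emph{ownership} of a coherent matrix $A$ is a sign vector $\sigma$ such that $\sigma A$ has a potential. A \emph{game matrix} is a block P-matrix $M$ such that $[M|I]$ has an ownership.
\end{defn}

Let $S:=\diag(\sigma)$. Since $(\sigma [M|I])S=[\sigma MS|I]$, the vector $\sigma$ is an ownership of $[M|I]$ if and only if $\sigma MS$ is a hidden K-matrix. We then also call $\sigma$ an ownership of $M$.

\begin{thm}[{\cite[Section 10]{Kla}}] \label{thm:klaus}
 The matrix of the P-GLCP of the game \eqref{eq:bellman} has ownership $\sigma$. Conversely, every GLCP whose matrix has ownership $\sigma$ is the P-GLCP of such a game, up to a positive scaling of rows and columns that does not change the USO.
\end{thm}

In particular, the USO of a game has an acyclic reorientation.

\section{A characterization of game matrices in terms of acyclic orientations} \label{sec:char}

A \emph{repetition} of a block matrix $A$ is a block matrix whose $j$th block is a nonempty list of rows from the $j$th block of $A$. A row may be listed several times, and its copies may then receive different constant terms. Repetitions inherit coherence, potentials, and ownerships. We show that they turn the absence of a weak potential into a short directed cycle.

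In the grid $\{0, \ldots, n\}^n$, an \emph{advance} is a step that raises one coordinate by one, and a \emph{reset} is a step that changes one coordinate from $n$ to $0$.

\begin{lem} \label{lem:cycle}
 Let $A$ be a coherent matrix with $n$ blocks that has no weak potential. There are affine functions $\ell_{j,0}, \ldots, \ell_{j,n}$ for each $j \in [n]$ with the following properties.
 \begin{enumerate}
  \item[\rm(i)] The linear part of $\ell_{j,t}$ is a row of block $j$. The function $\ell_{j,0}$ is given by the last row of the block and has constant term zero.
  \item[\rm(ii)] The functions are nondegenerate, and the induced USO of $\{0, \ldots, n\}^n$ contains a directed cycle that leads from $\mathbf{0}$ to $(n, \ldots, n)$ by $n^2$ advances and returns by $n$ resets.
 \end{enumerate}
\end{lem}

\begin{proof}
 Consider the cone generated by the columns of all matrices $A_B^{-1}$. A nonzero vector in the dual cone would be a weak potential. Hence the cone is $\mathbb{R}^n$. Let $C$ select the last rows. By Carath\'eodory's theorem,
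 \[
  -A_C^{-1}\mathbf{1} = \sum_{t=1}^n \lambda_t A_{B_t}^{-1} e_{j_t}
 \]
 for some vertices $B_t$, indices $j_t$, and coefficients $\lambda_t \geq 0$.

 We define the functions while walking along the cycle. At any time, each block has a current function, and the current point $v$ is their common zero. Initially, these are the functions $\ell_{j,0}$, and $v=\mathbf{0}$. An advance in block $j$ can be made with any row $a$ of that block and any length $\lambda>0$, as follows. Let $D$ be the matrix of the current linear parts with row $j$ replaced by $a$, and let $v':=v+\lambda D^{-1}e_j$. Take $x \mapsto a(x-v')$ as the next function of block $j$. Its value at $v$ is $-\lambda$, and the other current functions vanish at $v'$. The advance is thus a directed edge, and $v'$ is the new point.

 We perform $n$ rounds. In round $t$, every block advances once, using the row selected by $B_t$. Block $j_t$ comes last and uses length $\lambda_t+\epsilon$, and the other blocks use length $\epsilon>0$. In the last advance of the round we have $D=A_{B_t}$. The point of the vertex $(n, \ldots, n)$ is therefore $-A_C^{-1}\mathbf{1}+O(\epsilon)$. For small $\epsilon$, all functions $\ell_{j,0}$ are negative there.

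 The inequalities obtained so far are strict. They survive a small perturbation of all constant terms that makes the functions nondegenerate. A translation of $v$ then restores the zero constant terms of the $\ell_{j,0}$.

 It remains to find the resets, which is a standard argument for USOs. The vertex $(n, \ldots, n)$ is the source of the subgrid $\{0,n\}^n$. Let $B$ be any other vertex of this subgrid. The smallest subgrid containing both vertices has only one source, so $B$ has an incoming edge in it. This edge is a reset. Following such edges backwards from $\mathbf{0}$, we reach $(n, \ldots, n)$ in $n$ steps.
\end{proof}

\begin{thm} \label{thm:char}
 For a coherent matrix $A$, the following are equivalent.
 \begin{enumerate}
  \item[\rm(a)] The matrix $A$ is a limit of coherent matrices of the same type that have a potential.
  \item[\rm(b)] Every USO that arises from a repetition of $A$ is acyclic.
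 \end{enumerate}
\end{thm}

\begin{proof}
 $(a) \Longrightarrow (b)$. The USO of a nondegenerate pair does not change under small perturbations of the matrix. It therefore also arises from a repetition of a matrix with a potential.

 $(b) \Longrightarrow (a)$. Let $\bar a_j$ be the average of the rows in block $j$. For $\epsilon \in (0,1]$, let $A(\epsilon)$ arise by replacing each row $a$ of block $j$ with $(1-\epsilon)a+\epsilon \bar a_j$. This matrix is coherent because the determinant is multilinear. We prove by induction on $n$ that it has a potential. We may assume that the representative determinants are positive.

 By Lemma \ref{lem:cycle}, the matrix $A$ has a weak potential $p$. For a square matrix $D$, let $\Delta_j(D)$ be the determinant of $D$ with row $j$ replaced by $p^T$. By Cramer's rule, $(D^{-T}p)_j=\Delta_j(D)/\det D$. Hence $\Delta_j(A_B) \geq 0$ for all $B$, and the set
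 \[
  J:=\{ j \in [n] : \, \Delta_j(A_B)>0 \text{ for some vertex } B \}
 \]
 is nonempty. Suppose that each row of $D$ is a convex combination of the rows in the corresponding block. By multilinearity, $\Delta_j(D)=0$ for $j \notin J$. For $j \in J$, we have $\Delta_j(D)>0$ provided that the combinations in all blocks other than $j$ have positive weights only. This applies to the representative submatrices of $A(\epsilon)$. If $J=[n]$, which includes the case $n=1$, then $p$ is the desired potential.

 Otherwise, let $U$ be the span of the $\bar a_j$ with $j \in J$. It has dimension $|J|$. Taking $\bar a_1, \ldots, \bar a_n$ as the rows of $D$ shows that $p^T \in U$. Now replace $\bar a_j$, for some $j \in J$, with any row $a$ of block $j$. This expresses $p^T$ as a combination of $a$ and the $\bar a_k$ with $k \in J \setminus \{j\}$, in which $a$ has a positive coefficient. Hence $a \in U$. After a change of coordinates, all rows of the blocks in $J$ thus vanish outside the columns in $J$.

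 Let $\hat A$ consist of the blocks and columns outside $J$. It is coherent, since the representative submatrices of $A$ are block triangular. Any USO of a repetition of $\hat A$ also arises from a repetition of $A$. Indeed, use the corresponding full rows, and add a single row with constant term zero for each block in $J$, which forces $v_J=\mathbf{0}$. By induction, $\hat A(\epsilon)$ has a potential. Extend it by zeros to a vector $p' \in \mathbb{R}^n$. For a representative submatrix $D$ of $A(\epsilon)$, the vector $D^{-T}p'$ is positive outside $J$, whereas $D^{-T}p$ is positive on $J$ and zero outside. So $p+\delta p'$ is a potential of $A(\epsilon)$ for small $\delta>0$.
\end{proof}

For $A=[M|I]$, condition (a) says that $M$ is a limit of hidden K-matrices. This follows from Theorem \ref{thm:dual} and the continuity of \eqref{eq:normal}. The version for two players is now easy.

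\begin{cor} \label{cor:char}
 For a block P-matrix $M$, the following are equivalent.
 \begin{enumerate}
  \item[\rm(a)] The matrix $M$ is a limit of game matrices of the same type.
  \item[\rm(b)] Every USO that arises from a repetition of $[M|I]$ is the USO of a game.
  \item[\rm(c)] Every USO that arises from a repetition of $[M|I]$ has an acyclic reorientation.
 \end{enumerate}
\end{cor}

\begin{proof}
 The implications $(a) \Longrightarrow (b) \Longrightarrow (c)$ follow from Theorem \ref{thm:klaus} and the stability of USOs under perturbation. Suppose that (a) fails. Then no matrix $\sigma[M|I]$ is a limit of matrices with a potential. For each $\sigma$, Theorem \ref{thm:char} provides a repetition of $[M|I]$ and constant terms whose USO is cyclic after reorientation by $\sigma$. Merge all these lists of functions block by block, and perturb the constant terms to obtain nondegeneracy. Each cycle persists in its subgrid, so (c) fails.
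\end{proof}

\section{A reduction from Max-Cut to the recognition of block game matrices} \label{sec:cut}

We use matrices that differ from the identity by the same perturbations in every block. Their ownerships are described by a single inequality.

Let $\theta>0$, and let $\kappa_1, \ldots, \kappa_n \in \mathbb{R}^n$ satisfy
\begin{equation} \label{eq:kappa}
 e_i^T\kappa_i=\theta, \qquad \|\kappa_i\|_1<1, \qquad \frac{|e_i^T\kappa_l|}{1-\|\kappa_l\|_1} \leq \frac{\theta}{2} \quad \text{for } l \neq i.
\end{equation}
Let $M$ be the block matrix whose $j$th block consists of the $2n$ rows $(e_j \pm \kappa_i)^T$ for $i \in [n]$. Every representative submatrix of $A:=[M|I]$ is strictly row diagonally dominant with positive diagonal. Hence $M$ is a P-matrix. Define
\[
 \pi_i(\sigma):=\frac{\theta}{1+\sigma_i\sigma^T\kappa_i} \quad \text{and} \quad \Phi(\sigma):=\sum_{i=1}^n \pi_i(\sigma).
\]

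\begin{lem} \label{lem:phi}
 A sign vector $\sigma$ is an ownership of $A$ if and only if $\Phi(\sigma)<1$. If $\Phi(\sigma)>1$, then $\sigma A$ has no weak potential.
\end{lem}

\begin{proof}
 Let $K$ be the convex hull of the vectors $\pm\kappa_l$, and let
 \[
  g_i(u):=\frac{\sigma_i e_i^Tu}{1+\sigma^Tu} \qquad \text{for } u \in K.
 \]
 The denominator is positive, so this linear fractional function attains its maximum at an extreme point of $K$. We have $g_i(\sigma_i\kappa_i)=\pi_i(\sigma)>\theta/2$ and $g_i(-\sigma_i\kappa_i)<0$. Moreover, $g_i(\pm\kappa_l) \leq \theta/2$ for $l \neq i$ by \eqref{eq:kappa}. The maximum is therefore $\pi_i(\sigma)$.

 The rows in block $j$ of $\sigma A$ are the vectors $(\sigma_je_j+u)^T$ with $u \in \{\mathbf{0}, \pm\kappa_1, \ldots, \pm\kappa_n\}$. Suppose that
 \begin{equation} \label{eq:comb}
  p=\sum_{j=1}^n x_j(\sigma_je_j+u_j) \qquad \text{with } u_1, \ldots, u_n \in K \text{ and } \mathbf{0} \neq x \geq \mathbf{0}.
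 \end{equation}
 Let $t:=\sum_j x_j$ and $\bar u:=\sum_j x_ju_j/t \in K$. Then $\sigma^Tp=t(1+\sigma^T\bar u)>0$ and $\sigma_ip_i=x_i+t\sigma_ie_i^T\bar u$. Thus
 \begin{equation} \label{eq:ratio}
  \frac{\sigma_ip_i}{\sigma^Tp}=\frac{x_i}{\sigma^Tp}+g_i(\bar u) \qquad \text{for all } i \in [n].
 \end{equation}

 Let $p$ be a weak potential of $\sigma A$. For given $i$, consider the vertex with $u_j=\sigma_i\kappa_i$ in all blocks. Then \eqref{eq:ratio} gives $\sigma_ip_i/\sigma^Tp \geq \pi_i(\sigma)$. Summation over $i$ yields $1 \geq \Phi(\sigma)$. The inequalities are strict if $p$ is a potential.

 Conversely, let $\Phi(\sigma)<1$. Choose $p$ with $\sigma^Tp=1$ and $\sigma_ip_i>\pi_i(\sigma)$ for all $i$. Fix a vertex, given by $u_1, \ldots, u_n$. For $s \in [0,1]$, the system $p=\sum_j x_j(\sigma_je_j+su_j)$ has a unique solution $x(s)$ by diagonal dominance. It is nonzero and continuous in $s$, and $x(0)>\mathbf{0}$. Suppose that $x(1)$ is not positive. Then $x(s) \geq \mathbf{0}$ and $x_i(s)=0$ for some $s$ and $i$. This is a representation of the form \eqref{eq:comb}, and \eqref{eq:ratio} gives $\sigma_ip_i=g_i(\bar u) \leq \pi_i(\sigma)$, a contradiction. Hence $p$ is a potential of $\sigma A$.
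\end{proof}

Let $H$ be a simple graph on $[n]$ with $m$ edges, where $n \geq 4$, and let $k \in [m]$. Denote by $\cut(\sigma)$ the number of edges whose ends have different signs. It is NP-complete to decide whether $\cut(\sigma) \geq k$ for some $\sigma$ \cite{GJS}. Let $h_i$ be the $i$th column of the adjacency matrix of $H$, and put
\[
 \eta:=\frac{1}{4n^2}, \qquad \tau:=2m-4k+2, \qquad \theta:=\frac{1}{n-1+\eta\tau/n}, \qquad \kappa_i:=\theta(e_i-\eta h_i).
\]
Since $|\tau| \leq n^2$ and $\eta n \leq 1/16$, we have $0<\theta \leq 16/47$ and $\|\kappa_i\|_1 \leq 17/47<1/2$. The fraction in \eqref{eq:kappa} is thus at most $2\theta\eta \leq \theta/2$, and \eqref{eq:kappa} holds. Let $M(H,k)$ denote the resulting block P-matrix.

\begin{thm} \label{thm:cut}
 The ownerships of $M(H,k)$ are the sign vectors $\sigma$ with $\cut(\sigma) \geq k$. For all other $\sigma$, the matrix $\sigma[M(H,k)|I]$ has no weak potential.
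\end{thm}

\begin{proof}
 Let $s_i:=\sigma_i\sigma^Th_i$ and $\xi_i:=\eta(\tau/n-s_i)$. Then $\sigma_i\sigma^T\kappa_i=\theta(1-\eta s_i)$, and therefore $\pi_i(\sigma)=1/(n+\xi_i)$. From $\sum_i s_i=2m-4\cut(\sigma)$ we get $\sum_i \xi_i=\eta(4\cut(\sigma)-4k+2)$. The identity $n^2/(n+\xi)=n-\xi+\xi^2/(n+\xi)$ now gives
 \[
  n^2(\Phi(\sigma)-1)=-\eta \, (4\cut(\sigma)-4k+2)+\sum_{i=1}^n \frac{\xi_i^2}{n+\xi_i}.
 \]
 We have $|\xi_i| \leq 2\eta n \leq 1/8$ and $\xi_i^2 \leq 4\eta^2n^2=\eta$. Hence the last sum lies in $[0,2\eta)$. The first term is at most $-2\eta$ if $\cut(\sigma) \geq k$, and at least $2\eta$ otherwise. So $\Phi(\sigma)<1$ in the first case and $\Phi(\sigma)>1$ in the second. Lemma \ref{lem:phi} completes the proof.
\end{proof}

\section{A reduction from block matrices to square matrices that respects ownership} \label{sec:square}

The minimum of several functions can be written with nested minima of two functions. This is how blocks are split in \cite{Kla} and \cite{BFG}. For our purpose it is not enough, since the states that replace one block could be divided between the two players. We therefore replace each block by a long chain of states, each of which can be set to offer any row of the block with any constant term from a large range. One of the players owns a majority of the chain, and this majority suffices to carry the cycle of Lemma \ref{lem:cycle}.

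Let $M$ be a rational block P-matrix with $n$ blocks, and let $A:=[M|I]$ be of type $a$. We first bound the constant terms that are needed.

\begin{lem} \label{lem:size}
 There is an integer $\beta$, given by a fixed polynomial in the encoding length of $A$, with the following property. If $\sigma A$ has no weak potential, then the constant terms of the functions $\ell_{j,t}$ with $t \geq 1$ that Lemma \ref{lem:cycle} provides for $\sigma A$ can be changed such that
 \begin{enumerate}
  \item[\rm(i)] they are integers of absolute value less than $2^\beta$,
  \item[\rm(ii)] in each step of the cycle, the entering function is at most $-1$ at the current point, and
  \item[\rm(iii)] all functions have absolute value less than $2^\beta$ at all points of the cycle.
 \end{enumerate}
\end{lem}

\begin{proof}
 Keep the linear parts and the sequence of vertices, and regard the $n^2$ constant terms as unknowns. The value of any function at the point of any vertex is a linear form in the unknowns. Its coefficients are $0$, $1$, or, up to sign, entries of a matrix $AA_B^{-1}$. They have polynomial encoding length, uniformly in $\sigma$. By Lemma \ref{lem:cycle} and scaling, the $n^2+n$ inequalities in (ii) are feasible. Hence they have a rational solution of polynomial encoding length \cite[Chapter 10]{Sch}. Multiplication by the common denominator makes the solution integral and preserves (ii). Its encoding length stays polynomial, which yields (i) and (iii).
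\end{proof}

The changed functions may be degenerate. Only the three listed properties will be used.

For each block $j$, we construct an acyclic digraph $D_j$ with weighted arcs. It has $a_j+1$ \emph{terminals}, each labeled by a row vector. There is one terminal for each row of block $j$ of $A$, and a \emph{default terminal} with label $2^\beta e_j^T$. Every label is thus a positive multiple of a row of block $j$. The other vertices of $D_j$ are called \emph{nodes}, and each node has two outgoing arcs. Weights are zero unless stated otherwise.
\begin{itemize}
 \item The \emph{chain} is a sequence of $2n-1$ nodes, the first of which is the \emph{root}. The \emph{pass arc} of a chain node leads to the next chain node, and that of the last one leads to the default terminal. The \emph{exit arc} of a chain node leads to the first node of its own copy of the selector.
 \item The \emph{selector} begins with $\beta+1$ nodes in series. Each of them has two parallel arcs to the next node, one of weight zero and one of weight $1, 2, \ldots, 2^{\beta-1}, -2^\beta$, respectively. They are followed by a binary tree with $a_j-1$ nodes whose leaves are the terminals of the rows of block $j$.
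\end{itemize}
For every row of block $j$ and every integer $\omega$ with $|\omega|<2^\beta$, some path of weight $\omega$ leads through the selector to the terminal of that row.

Let $N$ be the total number of nodes. We use the variables $v \in \mathbb{R}^n$ and one variable $y_s$ for each node $s$ that is not a root, so there are $N$ variables in all. Put $y_s:=0$ if $s$ is a root, and $y_s:=dv$ if $s$ is a terminal with label $d$. To an arc from $s$ to $s'$ of weight $\omega$ we assign the affine function
\begin{equation} \label{eq:arc}
 y_{s'}+\omega-y_s.
\end{equation}
The two arcs of a node form a block. This defines a pair $(A',c')$ with $N$ blocks of size two. A vertex of the $N$-cube selects one arc at each node, and hence a path from each node to a terminal.

\begin{lem} \label{lem:coherent}
 The matrix $A'$ is coherent.
\end{lem}

\begin{proof}
 Order the variables and the nodes such that $v$ and the roots come first, followed by the other nodes in topological order. Consider a representative submatrix. Its lower right submatrix of order $N-n$ is triangular with diagonal entries $-1$. To the row of each root, add the rows of the other nodes on its path. The sum telescopes to the label of the terminal at the end of the path. Hence the determinant is $(-1)^{N-n}$ times a positive multiple of a representative determinant of $A$.
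\end{proof}

\begin{lem} \label{lem:complete}
 Let $\sigma$ be an ownership of $A$, and let $\sigma'_s:=\sigma_j$ for all nodes $s$ of $D_j$. Then $\sigma'$ is an ownership of $A'$.
\end{lem}

\begin{proof}
 Let $p$ be a potential of $\sigma A$. Extend it to $p' \in \mathbb{R}^N$ by the entry $-\epsilon\sigma'_s$ for each variable $y_s$. Fix a vertex $B$ of the $N$-cube, and let $x:=(\sigma'A')_B^{-T}p'$. The equation that belongs to $y_s$ reads
 \begin{equation} \label{eq:flow}
  x_s=\epsilon+\sum_{u \to s} x_u,
 \end{equation}
 where the sum ranges over the nodes whose selected arc enters $s$.

 For $\epsilon=0$, the vector $x$ is therefore constant along the path of each root and zero elsewhere. Let $\rho_j$ be its value at the root of $D_j$, and let $d_j$ be the label reached from this root. The equations that belong to $v$ become $p^T=\sum_j \rho_j\sigma_jd_j$. Since $p$ is a potential of $\sigma A$, all $\rho_j$ are positive. There are finitely many vertices, so for some $\epsilon>0$ the entries at the roots stay positive for all of them. By \eqref{eq:flow} and induction in topological order, all other entries are then positive too.
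\end{proof}

The pair $(A',c')$ may be degenerate, so we apply the usual perturbation $c'':=c'+(\delta, \delta^2, \ldots, \delta^{2N})^T$. At any vertex, the value of a function that is not selected becomes a polynomial in $\delta$. It is nonzero, because the power of $\delta$ added to that function has coefficient one. All its coefficients have polynomial encoding length. We can thus choose $\delta>0$ of polynomial encoding length below the positive roots of all these polynomials. Then $(A',c'')$ is nondegenerate, and every value that is negative for $c'$ is negative for $c''$.

For a sign vector $\sigma'$ on the nodes, let $\maj(\sigma') \in \{-1,+1\}^n$ record the sign of the majority in each chain.

\begin{lem} \label{lem:sound}
 Let $\sigma:=\maj(\sigma')$. If $\sigma A$ has no weak potential, then $\phi(A',c'')^{\sigma'}$ contains a directed cycle.
\end{lem}

\begin{proof}
 Take the functions $\ell_{j,t}$ and the cycle of Lemma \ref{lem:size}. Note that $\sigma_j\ell_{j,0}(v)=v_j$, and that the linear part of $\sigma_j\ell_{j,t}$ is a row in block $j$ of $A$. In the chain of $D_j$, choose $n$ nodes of sign $\sigma_j$. Name them $s_{j,n}, \ldots, s_{j,1}$ in the order in which they are reached from the root. We fix the arcs of all other nodes. The other chain nodes pass. The selector of $s_{j,t}$ is set to a path whose label and weight are the linear part and the constant term of $\sigma_j\ell_{j,t}$. The remaining arcs are fixed arbitrarily.

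 We compute with $c'$. Consider a vertex of the resulting subcube and its point $(v,y)$. The functions \eqref{eq:arc} vanish on the selected arcs. Hence the first node of the selector of $s_{j,t}$ has value $y=\sigma_j\ell_{j,t}(v)$. Let $t_j$ be the largest $t$ such that $s_{j,t}$ exits, and let $t_j:=0$ if there is none. Since the root has value zero, its path gives $\ell_{j,t_j}(v)=0$. So $v$ is the point of the grid vertex $(t_1, \ldots, t_n)$.

 Represent a grid vertex $(t_1, \ldots, t_n)$ by the cube vertex in which exactly the nodes $s_{j,t}$ with $t \leq t_j$ exit. We show that each step of the cycle corresponds to a directed path between the representing vertices. Recall that switching $s_{j,t}$ follows a directed edge of the reorientation if $\sigma_j$ times the entering function is negative.

 Consider an advance from $t-1$ to $t$ in block $j$. Switch $s_{j,t}$ from pass to exit. All chain nodes before it pass, so its value is zero. The entering function, multiplied by $\sigma_j$, equals $\ell_{j,t}(v) \leq -1$.

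 Consider a reset in block $j$. Switch $s_{j,1}, \ldots, s_{j,n}$ from exit to pass, in this order. The point $v$ does not change before the last switch. When $s_{j,t}$ is switched, its value is $\sigma_j\ell_{j,t}(v)$. All chain nodes after it pass, so the head of its pass arc has value $2^\beta v_j$. The entering function, multiplied by $\sigma_j$, equals
 \[
  2^\beta\ell_{j,0}(v)-\ell_{j,t}(v)<-2^\beta+2^\beta=0.
 \]
 We obtain a closed directed walk. All inequalities are strict, so they also hold for $c''$.
\end{proof}

\section{Recognizing games is NP-complete} \label{sec:main}

The two reductions are now combined.

\begin{thm} \label{thm:main}
 Given an instance $(H,k)$ of \textsc{Max-Cut}, one can construct in polynomial time a nondegenerate P-LCP$(M,q)$ whose USO $\phi$ satisfies the following.
 \begin{enumerate}
  \item[\rm(i)] If $H$ has a cut with at least $k$ edges, then $M$ is a game matrix, and $\phi$ is the USO of a binary game.
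  \item[\rm(ii)] From any $\sigma'$ for which $\phi^{\sigma'}$ is acyclic, a cut with at least $k$ edges is obtained in polynomial time. In particular, if there is no such cut, then every reorientation of $\phi$ has a directed cycle.
 \end{enumerate}
\end{thm}

\begin{proof}
 Apply the construction of Section \ref{sec:square} to $M(H,k)$. The number $N$ of nodes and the encoding length of $(A',c'')$ are polynomial. By Lemma \ref{lem:coherent}, formula \eqref{eq:normal} turns this pair into a P-LCP of order $N$ with the same USO and the same ownerships. Statement (i) follows from Theorem \ref{thm:cut}, Lemma \ref{lem:complete}, and Theorem \ref{thm:klaus}. If $\phi^{\sigma'}$ is acyclic, then $\cut(\maj(\sigma')) \geq k$ by Lemma \ref{lem:sound} and Theorem \ref{thm:cut}.
\end{proof}

\begin{cor} \label{cor:main}
 \begin{enumerate}
  \item[\rm(i)] It is NP-complete to decide whether a rational block matrix is a game matrix. The problem stays NP-hard for square matrices that are known to be P-matrices.
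  \item[\rm(ii)] Given a nondegenerate P-LCP, it is NP-hard to decide whether its USO arises from a game, and it is NP-hard to decide whether its USO has an acyclic reorientation.
  \item[\rm(iii)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an ownership of every square game matrix.
 \end{enumerate}
\end{cor}

\begin{proof}
 For membership in NP, guess $\sigma$ and look for a witness of $\sigma MS$ by linear programming. This also certifies the P-property. The hardness claims in (i) and (ii) follow from Theorem \ref{thm:main}, because the USO of a game has an acyclic reorientation. For (iii), run the supposed algorithm on the matrix of Theorem \ref{thm:main} until its time bound expires. Accept if it returns a vector $\sigma'$ with $\cut(\maj(\sigma')) \geq k$. This decides \textsc{Max-Cut}.
\end{proof}

We do not know whether the two problems in (ii) belong to NP. The USO has exponential size, and it may arise from a game whose matrix is unrelated to the given one.

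\section{The smallest P-USOs that do not arise from games} \label{sec:small}

Theorem \ref{thm:main} produces P-USOs of large dimension that do not arise from games. Here we locate the first examples, beginning with grids.

\begin{prop}
 Every P-USO of a grid of dimension at most two arises from a game. Some P-USO of a grid of dimension three has no acyclic reorientation.
\end{prop}

\begin{proof}
 Dimension one is trivial. Let $A$ be coherent with two blocks, say with $\det(a,b)>0$ for all rows $a$ of the first and $b$ of the second block. Each block lies in an open half-plane. Let $a^*$ be the last row of the first block and $b^*$ the first row of the second block in counterclockwise order. Then $\det(a,a^*+b^*)>0$ and $\det(a^*+b^*,b)>0$ for all $a$ and $b$. By Cramer's rule, $(a^*+b^*)^T$ is a potential.

 For $n=3$, take $\kappa_i:=\theta e_i$ in Section \ref{sec:cut}. Then $\Phi(\sigma)=3\theta/(1+\theta)$ for all $\sigma$, which exceeds one for $\theta=2/3$. By Lemmas \ref{lem:phi} and \ref{lem:cycle}, each $\sigma$ makes the USO of some repetition cyclic. Merge these repetitions as in the proof of Corollary \ref{cor:char}.
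\end{proof}

The same family shows that limits cannot be avoided in Section \ref{sec:char}. By Lemma \ref{lem:phi}, its members are hidden K-matrices for $\theta<1/2$, while the member with $\theta=1/2$ is not a game matrix.

For cubes, Klaus \cite[Section 10]{Kla} deduced from the enumerations in \cite{SW} and \cite{GK} that games give all P-USOs up to dimension three. Consider the LCP$(M,q)$ with
\begin{equation} \label{eq:example}
 M:=\begin{bmatrix} 1 & 12 & 2 & -24 \\ -12 & 1 & -2 & 2 \\ -2 & 2 & 1 & -2 \\ 24 & -2 & 2 & 1 \end{bmatrix}
 \quad \text{and} \quad q:=-\mathbf{1}.
\end{equation}
Since $M+M^T=2I$, the matrix is positive definite and hence a P-matrix.

\begin{thm}
 Every reorientation of the USO of the P-LCP \eqref{eq:example} has a directed cycle. Hence four is the smallest dimension of a cube with a P-USO that arises from no game.
\end{thm}

\begin{proof}
 Let $w:=Mz+q$. We identify a vertex with the set $\alpha \subseteq [4]$ for which $w_j=0$ if $j \in \alpha$ and $z_j=0$ otherwise. The entering function in direction $j$ then has value $x_j:=z_j+w_j$. The table lists $d:=\det M_{\alpha\alpha}$ and the vector $dx$. Each line is verified by substitution into $w=Mz+q$.
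 \[
 \begin{array}{c|r|rrrr||c|r|rrrr}
  \alpha & d & dx_1 & dx_2 & dx_3 & dx_4 & \alpha & d & dx_1 & dx_2 & dx_3 & dx_4 \\ \hline
  \emptyset & 1 & -1 & -1 & -1 & -1 & 4 & 1 & -25 & 1 & -3 & 1 \\
  1 & 1 & 1 & -13 & -3 & 23 & 14 & 577 & 25 & -923 & -581 & -23 \\
  2 & 1 & 11 & 1 & 1 & -3 & 24 & 5 & -89 & -1 & -13 & 3 \\
  3 & 1 & 1 & -3 & 1 & 1 & 34 & 5 & 25 & -13 & 3 & -1 \\
  12 & 145 & -11 & 13 & -97 & -435 & 124 & 725 & 89 & 923 & 73 & 435 \\
  13 & 5 & -1 & 1 & 3 & -23 & 134 & 585 & -25 & -1401 & 581 & 23 \\
  23 & 5 & 29 & 3 & -1 & -13 & 234 & 13 & -143 & 13 & 13 & 13 \\
  123 & 153 & -29 & -1 & 97 & -653 & 1234 & 1137 & 143 & 1401 & -73 & 653
 \end{array}
 \]
 No entry is zero, so the LCP is nondegenerate. After reorientation by $\sigma$, the edge in direction $j$ leaves $\alpha$ if and only if $\sigma_jx_j<0$. Replacing $\sigma$ with $-\sigma$ reverses all edges, so we may assume that $\sigma_1=+1$. Four cases remain, where $*$ stands for either sign.
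 \[
 \begin{array}{c|l}
  \sigma & \text{directed cycle} \\ \hline
  (+,+,*,+) & 1 \to 12 \to 2 \to 24 \to 4 \to 14 \to 1 \\
  (+,+,*,-) & 3 \to 34 \to 234 \to 1234 \to 123 \to 13 \to 3 \\
  (+,-,+,*) & \emptyset \to 1 \to 13 \to 123 \to 23 \to 2 \to \emptyset \\
  (+,-,-,*) & 4 \to 24 \to 124 \to 1234 \to 134 \to 34 \to 4
 \end{array}
 \]
 In each case, the first table confirms all six edges.
\end{proof}

This USO is necessarily among the $6910$ P-USOs of the $4$-cube enumerated by Klaus and Miyata \cite{KM}. We are not aware that the present property has been noticed for any of them.

\section{A reduction from games of unknown ownership to ordinary games} \label{sec:double}

Klaus \cite[Section 10]{Kla} points out that the subexponential algorithms for games rely on knowing the ownership. After Corollary \ref{cor:main}, one might fear that such algorithms cannot be applied to a game that is given only by its GLCP. This is not so. The following observation combines the linear program of Morris and Namiki \cite{MN} for hidden diagonal dominance with the familiar device of introducing a second variable for $-v_j$.

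\begin{prop}
 Let a rational GLCP$(M,q)$ be given, where $M$ is a game matrix with $n$ blocks. Without knowledge of an ownership, one can construct in polynomial time a two-player stochastic game with $2n$ states whose values yield the solution to the GLCP by a linear map.
\end{prop}

\begin{proof}
 We look for a square matrix $X$ such that, in every row of block $j$ of $[MX|X]$, the $j$th entry exceeds the sum of the absolute values of the other entries by at least one. This is a linear feasibility problem. It has a solution. Indeed, let $\sigma$ be an ownership and $W$ a witness of $\sigma MS$, where $S:=\diag(\sigma)$. For $X:=SWS$, the matrix $[MX|X]$ differs from $[\sigma MSW|W]$ only in the signs of off-diagonal entries. Hence a large multiple of $SWS$ is feasible.

 Compute any solution $X$. It is nonsingular by diagonal dominance. Substitute $z=Xv$ and divide each row of block $j$ by its $j$th entry. The GLCP takes the form
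 \[
  v_j=\max_i \Big\{ r^j_i+\sum_{k=1}^n t^j_{ik}v_k \Big\} \qquad \text{for all } j \in [n],
 \]
 where $\sum_k |t^j_{ik}| \leq \gamma$ for some rational $\gamma \in (0,1)$ that is read off the coefficients. Let $v$ be its solution.

 The game has discount factor $\gamma$ and states $(j,s)$ for $j \in [n]$ and $s \in \{-1,+1\}$. The \textsc{max} player owns those with $s=+1$. Action $i$ in state $(j,s)$ has reward $sr^j_i$. It leads to $(k, s \sgn t^j_{ik})$ with probability $|t^j_{ik}|/\gamma$, and the remaining probability is split evenly between $(j,+1)$ and $(j,-1)$. Assigning $sv_j$ to state $(j,s)$ satisfies the equations \eqref{eq:bellman} of this game. By uniqueness, these are the values, and $z=Xv$ solves the GLCP.
\end{proof}

Thus it is NP-hard to recover a game with $n$ states that has the given GLCP as its formulation, while a game with $2n$ states that solves the GLCP is easy to find. We leave open whether this construction can be modified such that only a fraction of the states, bounded away from one, has to be doubled.

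\end{document}
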